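# Optimal Metropolis sampling: universal slow observables and a dimension-free Cheeger inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random walk Metropolis algorithm leaves one ingredient free, the distribution of attempted jumps. We study the largest spectral gap $\gamma_{\rm opt}$ attainable for a given target when all symmetric, position-independent jump distributions are allowed, with or without a density. We compare it with the rate $\kappa$ obtained by letting each observable choose its own best jump, and then retaining the slowest observable. For every target density on $\mathbb R^d$, or on any second countable locally compact abelian group, we prove that $c\,\kappa^{116}\le\gamma_{\rm opt}\le\kappa$, with $c>0$ an absolute constant. The exponent is not optimized, but neither the dimension, the size of the system nor the regularity of the potential enters. Thus, whenever all jump distributions are slow, a single observable is slow for all of them at once. We also prove a dimension-free Cheeger inequality, which controls relaxation from initial densities bounded by a multiple of the target. Its analogue for position-dependent moves is false.

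## I. Introduction

Since the introduction of the Metropolis algorithm [1], its users have had to choose a distribution of attempted jumps. Much is known about tuning the amplitude of Gaussian jumps, for product targets [2] and for smooth, strongly convex potentials [3]. Much less is known about the best relaxation rate that an arbitrary jump distribution can achieve in an arbitrary landscape.

The difficulty is that the slowest mode changes with the jumps. Chepelianskii, Majumdar, Schawe and Trizac [4] found that diffusive modes limit relaxation for short jumps, while localized modes governed by rejection take over for long ones. Patrón, Chepelianskii, Prados and Trizac [5] then posed the optimization over all jump distributions as a min-max problem, and encountered a third, oscillatory family of modes. Accelerating one family slows down another. Three families already compete in a one-dimensional harmonic well, and a complex landscape could have arbitrarily many.

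A single observable is much easier to handle. Its mean squared change per step is linear in the jump distribution, so it is maximized by a single jump $\pm\eta$; see [6] for the position. Single observables also provide obstructions valid for all jumps. The classical one is due to Caracciolo, Pelissetto and Sokal [7]: the energy changes by $O(k_BT)$ per step whatever the jumps, so the relaxation time is at least of the order of the heat capacity. This raises a basic question. *Can a landscape be slow for every jump distribution, although each observable, taken separately, can be made fast?*

For general moves, such a discrepancy does occur. In the fastest mixing Markov chain problem on a graph [8], the dual object is a vector-valued function [9], and the scalar analogue was introduced in [10]. The known comparisons with scalar functions or with cuts lose the logarithm of the number of states [11] or of the degree [12,13]. Applied to a Metropolis target with $N$ states, the Gaussian projection method of [12] loses a factor $\log N$. This factor is extensive for a spin system, and the bound is void in the continuum.

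We show that for position-independent jumps the answer is no. The two optimization problems are polynomially equivalent, uniformly over all targets and all dimensions. In particular, arguments with a single trial observable, such as that of [7], detect every obstruction to fast sampling, up to a fixed power.

Section II sets up the Master equation and the two rates. Section III contains the results and three examples. Section IV states the central proposition and explains its mechanism, and Section V concludes. The proofs occupy four appendices.

## II. Master equation and optimal relaxation rate

The configuration space $\mathbb G$ is a second countable locally compact abelian group with Haar measure $dx$. Examples are $\mathbb R^d$, a torus, $\mathbb Z^d$ and the spin space $\mathbb Z_q^N$. The target $P(x)\propto e^{-\beta U(x)}$ is any Borel probability density that is not concentrated on one point. Hard constraints, $U=+\infty$, are allowed. Means $\langle\cdot\rangle$ and variances of observables refer to $P$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

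A *jump distribution* is any symmetric probability measure $w$ on $\mathbb G$. It need not have a density, so single-particle moves are included. The ratio $h_n=P_n/P$ between the density at step $n$ and the target obeys the Master equation $h_{n+1}=\mathsf K_wh_n$, where

$$
\mathsf K_wf(x)=f(x)+\int w(d\eta)\,\min\Big\{1,\frac{P(x+\eta)}{P(x)}\Big\}\,[f(x+\eta)-f(x)] .
$$

For a jump $\eta$, set

$$
m_\eta(x)=\min\{P(x),P(x+\eta)\},\qquad A(\eta)=\int m_\eta(x)\,dx,
$$

$$
\mathcal E_\eta(f)=\frac12\int m_\eta(x)\,|f(x+\eta)-f(x)|^2\,dx .
$$

Thus $A(\eta)$ is the equilibrium acceptance probability of $\eta$, and $2\mathcal E_\eta(f)$ is the mean squared change of $f$ when $\eta$ is attempted. We use the same notation for complex or vector-valued $f$, with $\operatorname{Var}f=\langle|f-\langle f\rangle|^2\rangle$. Note that $\mathcal E_\eta(f)=\mathcal E_{-\eta}(f)\le2\operatorname{Var}f$. Finally, put

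$$
\mathcal E_w(f)=\int\mathcal E_\eta(f)\,w(d\eta),\qquad \mathcal E_*(f)=\sup_\eta\mathcal E_\eta(f).
$$

The operator $\mathsf K_w$ is self-adjoint in $L^2(P)$, and $\langle f(1-\mathsf K_w)f\rangle=\mathcal E_w(f)$ for real $f$. The top of its relaxation spectrum is $\Lambda=1-\gamma(w)$, where $\gamma(w)=\inf_f\mathcal E_w(f)/\operatorname{Var}f$. Replacing $w$ by $(w+\delta_0)/2$ halves the gap and removes any negative spectrum.

The two rates to be compared are

$$
\gamma_{\rm opt}=\sup_w\,\inf_f\frac{\mathcal E_w(f)}{\operatorname{Var}f},
\qquad
\kappa=\inf_f\,\sup_\eta\frac{\mathcal E_\eta(f)}{\operatorname{Var}f}.
$$

The infima run over nonconstant real $f\in L^2(P)$, or equivalently, by density, over bounded ones. Clearly $\gamma_{\rm opt}\le\kappa\le2$.

## III. Slow observables and bottlenecks

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $\mathbb G$ and $P$ as above,*

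$$
c\,\kappa^{116}\le\gamma_{\rm opt}\le\kappa .
$$

In particular, some jump distribution has a spectral gap if and only if $\kappa>0$. Along any sequence of targets, in any dimensions, $\gamma_{\rm opt}\to0$ if and only if $\kappa\to0$.

The theorem has a direct dynamical meaning. Since $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$, the normalized equilibrium autocorrelation of $f$ at lag $n$ is at least $1-n\,\mathcal E_*(f)/\operatorname{Var}f$, whatever $w$. Hence, when $\gamma_{\rm opt}>0$, one fixed observable stays correlated for $c\,\gamma_{\rm opt}^{-1/116}$ steps under every jump distribution.

The second result needs information on sets only. Let

$$
Q_\eta(B)=\int_{x\in B,\ x+\eta\notin B}m_\eta(x)\,dx,
\qquad
\phi=\inf_{0<P(B)\le1/2}\ \sup_\eta\frac{Q_\eta(B)}{P(B)} .
$$

Here each region $B$ is allowed the jump that empties it best. If $\phi$ is small, some region traps the walker for a time of order $1/\phi$ under every $w$. Conversely, one distribution can serve all regions that are not too small.

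**Theorem 2.** *Suppose $\phi>0$. For every $L\ge3$ there is a jump distribution $w$ such that*

$$
\mathcal E_w(f)\ge\frac{c\,\phi^{464}}{\log L}\operatorname{Var}f
\qquad\text{whenever}\qquad
\|f-\langle f\rangle\|_\infty\le L\sqrt{\operatorname{Var}f}. \tag{1}
$$

*Consequently, for all $M_0\ge1$ and $0<\varepsilon<1$, there is a jump distribution under which every initial density $P_0\le M_0P$ satisfies $\int|P_n-P|\le\varepsilon$ as soon as*

$$
n\ge C\,\phi^{-464}\log^2(3M_0/\varepsilon).
$$

Three examples show what is involved.

*The harmonic well.* Take $\beta U=|x|^2/2$ on $\mathbb R^d$, so that $A(\eta)=\operatorname{erfc}(|\eta|/\sqrt8)$. The vector $x/\sqrt d$ has variance one and $\mathcal E_*=O(1/d)$. Every $w$ therefore leaves some coordinate slow. Yet each linear combination of coordinates changes at a rate of order one under a unit jump aligned with it. A universal slow observable cannot, in general, be found among linear combinations of the slow modes. Here the energy is one, in agreement with [7].

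*Rare wells.* On $\mathbb Z$, let $P(4^j)=2^{-j}$ for $j\ge1$. A set that misses the first well has at least half its mass in its heaviest well, from which the jump to the first well is always accepted. The first well itself is left with probability $1/2$ by the jump to the second. Thus $\phi\ge1/2$.

However, the nonzero differences $4^i-4^j$ are distinct. For any $w$, the escape probabilities from all the wells therefore sum to at most one, and one of the first $J$ wells has escape probability at most $1/J$. This is the rejection-limited mechanism of [4]. It gives $\gamma_{\rm opt}=0$. Taking $L$ of order $2^{J/2}$, it also shows that the factor $\log L$ in (1) is necessary.

*Position-dependent moves.* Take the uniform measure on $\{\pm1\}^d$, and allow as moves all involutions that flip at most $C\sqrt d$ spins of each configuration. Given $B$ with $P(B)\le1/2$, choose a maximal matching between $B$ and its complement, using pairs within this distance.

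Suppose that less than half of $B$ is matched. Then the $C\sqrt d$-neighbourhood of the unmatched part $B'\subset B$ has mass at most $\min\{3P(B'),3/4\}$. For large $C$, this contradicts Harper's theorem that Hamming balls have the smallest neighbourhoods [14]. So each $B$ is half emptied by some move. Nevertheless, under any mixture of moves, some spin flips with probability at most $C/\sqrt d$. The analogue of Theorem 2 is therefore false for general families of moves.

## IV. From many slow modes to a single one

If $\gamma_{\rm opt}$ is small, convex duality provides a vector of observables that is slow for every jump. The number of its components is uncontrolled. Both theorems reduce, in Appendix A, to the following statement.

**Proposition 3.** *There is an absolute constant $0<c_0\le1/4$ with the following property. Let $0<t\le c_0$, and suppose that every bounded real observable satisfies*

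$$
\operatorname{Var}f\le\frac{c_0}{t}\Big(\mathcal E_*(f)+t^{40}\|f\|_\infty^2\Big). \tag{2}
$$

*Then every measurable map $\Phi$ from $\mathbb G$ to the unit sphere of a finite-dimensional Euclidean space, with $\operatorname{Var}\Phi\ge1/4$, satisfies $\mathcal E_*(\Phi)>t^{116}$.*

Suppose that a slower $\Phi$ exists. We cut configuration space into cells that jumps rarely leave, and blur each cell by adding a sum of randomly switched displacements. The argument then has three stages.

1. The information needed to undo the blur, viewed as a function of the original position, is a scalar observable. Like the energy, it changes by $O(1)$ under every jump. By (2), its variance is $O(1/t)$, although the blur contains far more than $1/t$ displacements (Appendix B).

2. By varying the blur, we show that this variance bound forces the blurred cells to be almost invariant under every jump with appreciable acceptance (Appendix C).

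3. On almost invariant cells, jumps act almost as plain translations, which the Fourier transform diagonalizes simultaneously. A random phase $e^{i\zeta\cdot\Phi}$ can then be controlled for all jumps at once, without a union bound. It violates (2) (Appendix D).

We borrow random hyperplane cuts from [15], entropy pigeonhole arguments of the kind used in [16,17], and the first-order projection of Hoeffding [18].

## V. Conclusions

For position-independent symmetric jumps, the competition between relaxation modes costs at most a fixed power. The optimal gap is determined, up to this power, by the single observable that resists its own best jump most strongly. The proof produces two kinds of such observables. The first generalizes the energy of [7]. The second is a random phase, reminiscent of the oscillatory modes of [5].

We have not optimized the exponents, and we do not know whether $\gamma_{\rm opt}\ge c\,\kappa$ always holds. The good jump distribution is obtained by duality, so the proof gives no procedure for computing it. Both questions remain open.

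## Appendix A: Duality and reduction to Proposition 3

Let $C_0(\mathbb G)$ be the space of continuous real functions vanishing at infinity. It contains $A$. It also contains $\eta\mapsto\mathcal E_\eta(f)$ when $|f|\le L$. Indeed $\mathcal E_\eta(f)\le2L^2A(\eta)$. Continuity follows from the $L^1$ continuity of translations applied to $P$ and $Pf$, because $\min(p,q)(u/p-v/q)^2$ is Lipschitz on the cone $|u|\le Lp$, $|v|\le Lq$.

**Lemma 4.** *Let $\mathcal F$ be a family of nonnegative functions in $C_0(\mathbb G)$. Suppose that for each probability measure $w$ some $F\in\mathcal F$ has $\int F\,dw<\alpha$. Then a finite convex combination of members of $\mathcal F$ has supremum less than $\alpha$.*

*Proof.* Otherwise the convex hull of $\mathcal F$ misses the open ball of radius $\alpha$. The Hahn–Banach and Riesz theorems give a signed measure $w$ of total variation one with $\int F\,dw\ge\alpha$ on $\mathcal F$. The probability measure $|w|$ contradicts the hypothesis. ∎

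**Lemma 5.** *Let $V$ be a vector observable with $\langle V\rangle=0$, $\langle|V|^2\rangle=1$ and $\operatorname{Var}|V|\le1/25$. Then the unit vector $\Phi=(V,1)/\sqrt{1+|V|^2}$ satisfies $\operatorname{Var}\Phi\ge1/4$ and $\mathcal E_*(\Phi)\le\mathcal E_*(V)$.*

*Proof.* The map $V\mapsto\Phi$ is 1-Lipschitz, which gives the second claim. The first block of $\Phi$ differs from $V/\sqrt2$ by at most $\big||V|-1\big|/\sqrt2$. Moreover,

$$
\langle(|V|-1)^2\rangle=2(1-\langle|V|\rangle)\le2\operatorname{Var}|V| .
$$

Hence $\sqrt{\operatorname{Var}\Phi}\ge1/\sqrt2-1/5>1/2$. ∎

**Proof of Theorem 1.** We may assume $\kappa>0$. With $t=c_0\kappa/2$, condition (2) holds. Suppose $\gamma_{\rm opt}<t^{116}$.

Apply Lemma 4 to the functions $\eta\mapsto\mathcal E_\eta(f)$, with $f$ bounded, centred and of variance one. They are even in $\eta$, so the symmetry of $w$ is immaterial. We obtain weights $\lambda_i$ and observables $f_i$ such that $V=(\sqrt{\lambda_i}f_i)_i$ has $\mathcal E_*(V)<t^{116}$. Then

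$$
\operatorname{Var}|V|\le\mathcal E_*(|V|)/\kappa\le t^{116}/\kappa\le1/25 .
$$

Lemma 5 now contradicts Proposition 3. ∎

**Lemma 6.** *If $\mathcal E_*(f)\le1$ and $\|f\|_\infty\le L$, with $f$ real and $L\ge2$, then $\operatorname{Var}f\le C\phi^{-3}\log L$.*

*Proof.* Subtract a median from $f$, and put $p(u)=P(f>u)$ for $u>0$. For all $\eta$ and $v>0$,

$$
Q_\eta(\{f>u\})\le p(u)-p(u+v)+2/v^2 .
$$

Hence $p(u+v)\le(1-\phi)p(u)+2/v^2$. Take $v=\phi u/4$ and write $y(u)=u^2p(u)$. Since $\phi\le1$,

$$
y\big((1+\phi/4)u\big)\le(1-\phi/2)\,y(u)+50/\phi^2 .
$$

Iterating from $u=1$ and using the monotonicity of $p$ gives $p(u)\le C\phi^{-3}u^{-2}$ for $u\ge1$. The same holds for $-f$. Integrate both tails up to $2L$. ∎

**Proof of Theorem 2.** By scaling, Lemma 6 with $L=t^{-20}$ gives (2) with the prefactor $C\phi^{-3}\log(1/t)$ in place of $c_0/t$. Thus (2) holds for $t=c_1\phi^4$, with $c_1$ a small absolute constant.

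Put $\alpha=t^{116}/\log L$, and suppose that no $w$ satisfies (1) with the constant $\alpha$. Apply Lemma 4 as before, restricted to $|f|\le L$. It gives a centred $V$ with $\langle|V|^2\rangle=1$, $|V|\le L$ and $\mathcal E_*(V)<\alpha$. Lemma 6, applied to $|V|/\sqrt\alpha$, yields

$$
\operatorname{Var}|V|\le C\alpha\,\phi^{-3}\log(L/\sqrt\alpha)\le C\phi^{-3}t^{116}\log(1/t)\le1/25
$$

for small $c_1$. Lemma 5 again contradicts Proposition 3. This proves (1).

For the last assertion take $L=3M_0/\varepsilon$, and run the algorithm with $(w+\delta_0)/2$. Its operator has spectrum in $[0,1]$, so

$$
\operatorname{Var}h_{n+1}\le\operatorname{Var}h_n-\tfrac12\mathcal E_w(h_n).
$$

Also $|h_n-1|\le M_0$. By (1), the variance contracts by a factor $1-\alpha/2$ as long as it exceeds $\varepsilon^2$. It starts below $M_0$, and $\int|P_n-P|\le\sqrt{\operatorname{Var}h_n}$. ∎

## Appendix B: Blurred landscapes and their code length

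Appendices B–D prove Proposition 3. Assume (2), and suppose that $|\Phi|=1$, $\operatorname{Var}\Phi\ge1/4$ and $\mathcal E_*(\Phi)\le t^{116}$. The constants $C$ below do not depend on $c_0\le1/4$, which is fixed at the end. Set

$$
n=\lceil t^{-19}\rceil,\qquad K=3n,\qquad k=\lceil t^{-20}\rceil,\qquad \delta=k\,t^{58}.
$$

Then $\delta\le2t^{38}$, $K^2\delta\le C$ and $K/k\le Ct$.

### 1. Labels

Let $g_1,\dots,g_k$ be independent standard Gaussian vectors. Put $b_g(x)=\operatorname{sign}(g\cdot\Phi(x))$, with $\operatorname{sign}0=1$. The *label* of $x$ is $\ell(x)=(b_{g_1}(x),\dots,b_{g_k}(x))$.

A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$, which is at most half their distance. By Cauchy–Schwarz, for every $\eta$,

$$
\int m_\eta(x)\,\mathbb P\big(\ell(x)\ne\ell(x+\eta)\big)\,dx\le k\sqrt{\mathcal E_\eta(\Phi)}\le\delta. \tag{B1}
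$$

### 2. Blurs

A *slot* is a triple $\sigma=(z,z',\theta)\in\mathbb G^2\times[0,1/2]$. It carries two random signs $s,s'$ with joint law $(1+\theta ss')/4$. It produces the displacement $\hat sz+\hat s'z'$, where $\hat s=(1+s)/2\in\{0,1\}$.

A *design* $S$ is a list of at most $2n$ slots, with independent signs in different slots. Write $\mathbf s$ for the list of all signs, $\nu$ for its law and $Z=Z(\mathbf s)$ for the total displacement. There are at most $4^{2n}\le e^K$ values of $\mathbf s$.

Let $X\sim P$, the signs and the $g_i$ be independent. Given the $g_i$, the joint density of $(X+Z,\ell(X))$ is

$$
\mu_\ell(y)=\sum_{\mathbf s}\nu(\mathbf s)\,P^\ell(y-Z(\mathbf s)),
\qquad P^\ell=P\,\mathbf 1_{\{\ell(\cdot)=\ell\}} .
$$

An average of minima is at most the minimum of the averages. Hence, for fixed $g_i$ and any $F\ge0$,

$$
\int m_\eta(x)\,\mathbf 1_{\{\ell(x)=\ell(x+\eta)\}}\,\mathbb E_{\mathbf s}F(x+Z,\ell(x))\,dx
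\le\sum_\ell\int\min\{\mu_\ell(y),\mu_\ell(y+\eta)\}\,F(y,\ell)\,dy. \tag{B2}
$$

### 3. The code length

For $P(x)>0$, define

$$
h(x,\mathbf s)=\log\frac{\mu_{\ell(x)}(x+Z(\mathbf s))}{\nu(\mathbf s)P(x)}\ge0,
\qquad H_S(x)=\mathbb E\,h(x,\mathbf s),
$$

where the average is over the signs and the $g_i$. Thus $h$ is minus the logarithm of the posterior probability of the true signs, given the blurred position and the label.

**Lemma 7.** *For every design, $\operatorname{Var}H_S\le C/t$.*

*Proof.* We have $\mathbb E\,e^{h(X,\mathbf s)}\le\sum_{\mathbf s}\sum_\ell\int\mu_\ell\le e^K$. Markov's inequality gives

$$
\mathbb E\,(h(X,\mathbf s)-K)_+^2\le2. \tag{B3}
$$

By Jensen's inequality,

$$
2\mathcal E_\eta(H_S)\le\int m_\eta(x)\,\mathbb E\,|h(x+\eta,\mathbf s)-h(x,\mathbf s)|^2\,dx .
$$

By (B1) and (B3), the event $\ell(x)\ne\ell(x+\eta)$ contributes at most $C(K^2\delta+1)\le C$. On the complementary event, with $y=x+Z$ and $\ell=\ell(x)$,

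$$
h(x+\eta,\mathbf s)-h(x,\mathbf s)=\log\frac{\mu_\ell(y+\eta)}{\mu_\ell(y)}-\log\frac{P(x+\eta)}{P(x)} .
$$

We now use the elementary inequality behind [7],

$$
\min(p,q)\log^2(p/q)\le4e^{-2}(p+q).
$$

It bounds the contribution of the second logarithm by a constant. After (B2), it does the same for the first. Thus $\mathcal E_*(H_S)\le C$.

Applying (2) to $\min(H_S,K)$ gives $\operatorname{Var}\min(H_S,K)\le t^{-1}(C+t^{40}K^2)\le C/t$. The remainder $(H_S-K)_+$ has second moment at most $2$, by (B3) and Jensen's inequality. ∎

## Appendix C: Almost invariance of the blurred cells

The lack of invariance under a jump $\eta$ is measured by

$$
J_S(\eta)=\mathbb E\sum_\ell\int\Big(\sqrt{\mu_\ell(y+\eta)}-\sqrt{\mu_\ell(y)}\Big)^2dy ,
$$

where the average is over the $g_i$.

**Lemma 8.** *For every probability measure $w$ on $\mathbb G$, some design $S$ satisfies $\int A\,J_S\,dw\le Ct^{9/4}$.*

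The proof takes the rest of this appendix. Put $\vartheta=t^{9/2}$, and draw slots independently from

$$
\rho=\tfrac12(\delta_0+w)\otimes\tfrac12(\delta_0+w)\otimes\tfrac12(\delta_0+\delta_\vartheta).
$$

### 1. Choice of a background blur

With $j$ such slots, let $W=X+Z$. Let $\mathcal O$ consist of the slot parameters, the $g_i$ and the label $\ell(X)$. For a fresh uniform sign $s$, consider the mutual information

$$
I_j(z)=I(s\,;\,W+\hat sz\mid\mathcal O)\in[0,\log2].
$$

Adding any slot can only decrease it. Hence there is $j\in[n,2n-1]$ with $\int(I_j-I_{j+1})\,dw\le1/n$. Fix this $j$, and write $I(z)=I_j(z)$.

Take two fresh independent uniform signs, and put $Y=W+\hat sz+\hat s'z'$. Adding the slot $(z',0,0)$ decreases $I(z)$ by

$$
I(s;Y,s'\mid\mathcal O)-I(s;Y\mid\mathcal O)=I(s;s'\mid Y,\mathcal O)=:I'(z,z').
$$

Since $\rho\ge\frac18\,w\otimes\delta_0\otimes\delta_0$,

$$
\iint I'(z,z')\,w(dz)\,w(dz')\le8/n. \tag{C1}
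$$

The posterior mean of $s$, given $W+\hat sz=y$ and $\mathcal O$, is

$$
v_z(y,\ell)=\frac{\mu_\ell(y-z)-\mu_\ell(y)}{\mu_\ell(y-z)+\mu_\ell(y)}\in[-1,1],
$$

with $0/0=0$. Here $\mu$ refers to the background design. We omit the argument $\ell$ when it equals $\ell(X)$. Define

$$
\bar v_z=\tfrac12\big[v_z(W)+v_z(W+z)\big],\qquad r_z(x)=\mathbb E[\bar v_z\mid X=x],
$$

$$
\iota_z(x)=\mathbb E\big[\log\big(1+s\,v_z(W+\hat sz)\big)\bigm|X=x\big].
$$

Then $\langle\iota_z\rangle=I(z)$. We shall show that $\iota_z$ is nearly constant and that $r_z$ is nearly zero.

### 2. The effect of one more slot

Add a slot $\sigma=(z,z',\theta)$ to the background. With its signs distributed according to $\theta$, put

$$
G(x;\sigma)=\mathbb E\big[-\log\mathbb P(s,s'\mid W+\hat sz+\hat s'z',\mathcal O)\bigm|X=x\big].
$$

Once these two signs are known, the blurred position determines $W$, and the posterior of the other signs does not involve $\sigma$. Therefore the average of $H_S(x)$ over the background slots equals $G(x;\sigma)$ plus a function of $x$ alone.

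For fixed $x$, the quantity $H_S(x)-\langle H_S\rangle$ is a symmetric function of $j+1$ independent slots. Its centred conditional expectations given the individual slots are mutually orthogonal projections of it. Each therefore has second moment at most $\mathbb E_S(H_S(x)-\langle H_S\rangle)^2/(j+1)$. After integration over $x$, Lemma 7 bounds this by $C/(tn)\le Ct^{18}$.

Consequently, if $\sigma$ and $\sigma'$ are random slots, arbitrarily coupled, whose laws are both at most $8\rho$, then

$$
\mathbb E_{\sigma,\sigma'}\operatorname{Var}\big[G(\cdot\,;\sigma)-G(\cdot\,;\sigma')\big]\le Ct^{18}. \tag{C2}
$$

Now $G(x;0,0,0)=\log4$ and $G(x;z,0,0)=\log4-\iota_z(x)$. Taking $z\sim w$ in (C2), we obtain

$$
\int\big\langle|\iota_z-I(z)|\big\rangle\,w(dz)\le Ct^9. \tag{C3}
$$

### 3. The effect of correlating two signs

Fix $z,z'$, and let

$$
D(x)=\big[G(x;z,z',\vartheta)-G(x;z,z',0)\big]/\vartheta .
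$$

All probabilities in this subsection refer to independent signs, $\theta=0$. Write $p(s,s')=\mathbb P(s,s'\mid Y,\mathcal O)$ and $q=\mathbb E[ss'\mid Y,\mathcal O]$.

Switching on the correlation multiplies the joint law by $1+\vartheta ss'$. It multiplies the posterior by $(1+\vartheta ss')/(1+\vartheta q)$. Expanding the logarithms of these bounded factors gives

$$
D(x)=\mathbb E\big[q-ss'\log p(s,s')\bigm|X=x\big]+O(\vartheta),
$$

with an absolute error constant.

Let $\xi$ be the logarithm of the ratio of $p(s,s')$ to the product of its two marginals, so that $\mathbb E\,\xi=I'(z,z')$. Put

$$
v=v_z(W+\hat sz)=\mathbb E[s\mid Y,s',\mathcal O],\qquad
v'=v_{z'}(W+\hat s'z')=\mathbb E[s'\mid Y,s,\mathcal O].
$$

Then

$$
\log p(s,s')=\log\frac{1+sv}2+\log\frac{1+s'v'}2-\xi .
$$

Given $X$, $W$ and $\mathcal O$, the first term does not depend on $s'$ and the second does not depend on $s$. Both vanish when multiplied by $ss'$ and averaged. Thus

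$$
D(x)=\mathbb E[q+ss'\xi\mid X=x]+O(\vartheta).
$$

By Pinsker's inequality, the mean $\ell^1$ distance between $p$ and the product of its marginals is at most $\sqrt{2I'}$. This distance bounds the mean absolute value of each of

$$
\operatorname{Cov}(s,s'\mid Y,\mathcal O),\qquad v-\mathbb E[s\mid Y,\mathcal O],\qquad v'-\mathbb E[s'\mid Y,\mathcal O].
$$

It also bounds $\mathbb E\,\xi_-$, because $\log u\le u-1$. Since $I'\le\log2$, it follows that

$$
\mathbb E|q-vv'|+\mathbb E|\xi|\le C\sqrt{I'} .
$$

Moreover $\mathbb E\,q=0$ and $\mathbb E[vv'\mid X]=\mathbb E[\bar v_z\bar v_{z'}\mid X]$. Therefore $|\langle D\rangle|\le C(\vartheta+\sqrt{I'})$, and

$$
\mathbb E\,\big|\mathbb E[\bar v_z\bar v_{z'}\mid X]\big|\le\sqrt{\operatorname{Var}D}+C\big(\vartheta+\sqrt{I'}\big).
$$

Average over independent $z,z'\sim w$. By (C1) and (C2), the average of the right-hand side is at most $C(t^9/\vartheta+\vartheta+n^{-1/2})\le Ct^{9/2}$.

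For each $x$, Jensen's inequality gives

$$
\begin{aligned}
\Big(\int|r_z(x)|\,w(dz)\Big)^2
&\le\mathbb E\Big[\Big(\int\operatorname{sign}(r_z(x))\,\bar v_z\,w(dz)\Big)^2\Bigm|X=x\Big]\\
&\le\iint\big|\mathbb E[\bar v_z\bar v_{z'}\mid X=x]\big|\,w(dz)\,w(dz').
\end{aligned}
$$

Hence

$$
\int\langle|r_z|\rangle\,w(dz)\le Ct^{9/4}. \tag{C4}
$$

### 4. The two ends of an accepted jump

Put $v^0(x)=\mathbb E\,v_z(x+Z,\ell(x))$ and $v^1(x)=\mathbb E\,v_z(x+z+Z,\ell(x))$, so that $r_z=(v^0+v^1)/2$. From $\log(1+u)\le u$,

$$
\iota_z\le\tfrac12(v^1-v^0)=v^1-r_z=r_z-v^0 .
$$

Also $|v^1(x)-v^0(x+z)|\le2\,\mathbb P(\ell(x)\ne\ell(x+z))$. Whenever $m_z(x)>0$, we therefore have

$$
\iota_z(x)+\iota_z(x+z)\le|r_z(x)|+|r_z(x+z)|+2\,\mathbb P\big(\ell(x)\ne\ell(x+z)\big).
$$

Integrate against $m_z$, which is bounded by the target at either end. By (B1),

$$
A(z)I(z)\le\big\langle|\iota_z-I(z)|\big\rangle+\langle|r_z|\rangle+\delta .
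$$

With (C3) and (C4), this gives $\int A\,I\,dw\le Ct^{9/4}$.

Finally, a sign of mean $v$ has relative entropy at least $v^2/2$ with respect to a uniform sign. Thus

$$
I(z)\ge\frac14\,\mathbb E\sum_\ell\int\frac{(\mu_\ell(y-z)-\mu_\ell(y))^2}{\mu_\ell(y-z)+\mu_\ell(y)}\,dy\ge\frac14\,\mathbb E_SJ_S(z).
$$

Some realization of the background design therefore satisfies Lemma 8. ∎

## Appendix D: A phase that is slow for all jumps

Each $J_S$ is bounded and continuous, so $AJ_S\in C_0(\mathbb G)$. By Lemmas 4 and 8, there is a random design $S$, taking finitely many values, such that $J=\mathbb E_SJ_S$ satisfies

$$
A(\eta)J(\eta)\le Ct^{9/4}\qquad\text{for all }\eta. \tag{D1}
$$

Draw $S$ independently of $X$ and of the $g_i$, and now write $Y=X+Z$.

### 1. Recovering $\Phi$ from the blurred position

Given $Y$, $S$ and the $g_i$, the label $\ell(X)$ takes at most $e^K$ values. By the chain rule for entropy, there is $k'<k$ such that its bit number $k'+1$ has conditional entropy at most $K/k\le Ct$, given these data and the first $k'$ bits.

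From now on, $\ell$ and $\mu_\ell$ refer to the label shortened to its first $k'$ bits, while $J$ keeps its meaning. Inequalities (B1) and (B2) remain valid. For a function $F(y,\ell)$, which may depend on $S,g_1,\dots,g_{k'}$, write

$$
\|F\|^2=\mathbb E\sum_\ell\int|F(y,\ell)|^2\,dy,\qquad \Delta_\eta F(y,\ell)=F(y+\eta,\ell)-F(y,\ell).
$$

Let $u(y,\ell)=\sqrt{\mu_\ell(y)}$. Let $\bar b_g(y,\ell)$ and $\Psi(y,\ell)$ be the conditional means of $b_g(X)$ and $\Phi(X)$, given $Y=y$, the short label $\ell$, and $S,g_1,\dots,g_{k'}$. Set them to zero where $u=0$. Then $|\Psi|\le1$ and $\|u\|=1$. We claim that

$$
\mathbb E\,|\Phi(X)-\Psi(Y,\ell(X))|^2\le Ct,\qquad
\|\Delta_\eta u\|^2+\|\Delta_\eta(u\Psi)\|^2\le CJ(\eta). \tag{D2}
$$

For a standard Gaussian vector $g$, we have $\Phi=\sqrt{\pi/2}\,\mathbb E_g[g\,b_g]$, and hence $\Psi=\sqrt{\pi/2}\,\mathbb E_g[g\,\bar b_g]$. Bessel's inequality gives $|\mathbb E_g[g\,F(g)]|^2\le\mathbb E_gF(g)^2$. It thus suffices to prove (D2) for $b_g$ and $\bar b_g$ in place of $\Phi$ and $\Psi$, on average over $g=g_{k'+1}$.

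The first bound holds because the variance of a sign is at most its entropy divided by $\log2$.

For the second, let $u_\pm$ be the square roots of the blurred densities when the next bit is also specified. Then

$$
u=\sqrt{u_+^2+u_-^2},\qquad u\,\bar b_g=\frac{u_+^2-u_-^2}{\sqrt{u_+^2+u_-^2}} .
$$

These functions of $(u_+,u_-)$ have Lipschitz constants $1$ and $2$. Merging cells can only decrease the sum that defines $J$, by the triangle inequality. So $\mathbb E_g\sum_\pm\|\Delta_\eta u_\pm\|^2\le J(\eta)$, and (D2) follows.

### 2. Simultaneous control of the translations

Let $\zeta$ be a new standard Gaussian vector. Put $\psi=\zeta\cdot\Psi$ and $M^2=4\log(1/t)$. Let $T(\chi,\ell)$ be the Fourier transform of $u\Psi$ in the variable $y$, where $\chi$ runs over the characters of $\mathbb G$. By Plancherel's theorem,

$$
\|\Delta_\eta(u\psi)\|^2=\mathbb E\sum_\ell\int|\chi(\eta)-1|^2\,|\zeta\cdot T|^2\,d\chi
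\le M^2\|\Delta_\eta(u\Psi)\|^2+4D_1(\zeta), \tag{D3}
$$

where $\zeta$ is held fixed and

$$
D_1(\zeta)=\mathbb E\sum_\ell\int\big(|\zeta\cdot T|^2-M^2|T|^2\big)_+\,d\chi .
$$

The remainder $D_1$ does not depend on $\eta$. This is what replaces a union bound over the jumps.

Separate the real and imaginary parts of $T$, and use $\|u\Psi\|\le1$. With $\zeta_1$ a standard normal variable, this gives

$$
\mathbb E_\zeta D_1\le\mathbb E(\zeta_1^2-M^2)_+\le Ce^{-M^2/4}=Ct .
$$

We need two more quantities that do not depend on $\eta$:

$$
D_2(\zeta)=\big\|u\,\mathbf 1_{\{|\psi|>M\}}\big\|^2,\qquad
D_3(\zeta)=\mathbb E\,\big|\zeta\cdot\Phi(X)-\psi(Y,\ell(X))\big|^2 .
$$

Their means over $\zeta$ are at most $Ct$, by $|\Psi|\le1$ and by (D2) respectively.

### 3. End of the proof of Proposition 3

Consider the observable $f_\zeta(x)=e^{i\zeta\cdot\Phi(x)}$. In $\mathcal E_\eta(f_\zeta)$, pairs with different labels contribute at most $2\delta$.

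For pairs with a common label $\ell$, replace $f_\zeta(x)$ by $e^{i\psi(x+Z,\ell)}$ and $f_\zeta(x+\eta)$ by $e^{i\psi(x+\eta+Z,\ell)}$. Each replacement has integrated squared error at most $D_3$, since $m_\eta$ is bounded by the target at either end. By (B2),

$$
\mathcal E_\eta(f_\zeta)\le C(\delta+D_3)+C\,\big\|\min\{u,u(\cdot+\eta)\}\,\Delta_\eta e^{i\psi}\big\|^2 .
$$

The region $|\psi|>M$ contributes at most $4D_2$ to the last squared norm. Elsewhere we use $|\Delta_\eta e^{i\psi}|\le|\Delta_\eta\psi|$ and the identity

$$
u(\cdot+\eta)\,\Delta_\eta\psi=\Delta_\eta(u\psi)-\psi\,\Delta_\eta u .
$$

Together with (D2) and (D3), this gives, for all $\eta$ simultaneously,

$$
\mathcal E_\eta(f_\zeta)\le CM^2J(\eta)+C(\delta+D_1+D_2+D_3).
$$

We also have $\mathcal E_\eta(f_\zeta)\le2A(\eta)$. By (D1),

$$
\min\{A,M^2J\}\le M\sqrt{AJ}\le CMt^{9/8}\le Ct .
$$

Therefore $\mathbb E_\zeta\,\mathcal E_*(f_\zeta)\le Ct$.

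On the other hand, let $X'$ be an independent copy of $X$. Since $1-e^{-r/2}\ge r/5$ on $[0,4]$,

$$
\mathbb E_\zeta\operatorname{Var}f_\zeta=1-\mathbb E\,e^{-|\Phi(X)-\Phi(X')|^2/2}\ge\tfrac25\operatorname{Var}\Phi\ge\tfrac1{10}.
$$

Apply (2) to the real and imaginary parts of $f_\zeta$, and average over $\zeta$. We find

$$
\frac1{10}\le\frac{2c_0}{t}\,\big(Ct+t^{40}\big)\le Cc_0 .
$$

The constant $C$ does not depend on $c_0$, so this is false once $c_0$ is small enough. Proposition 3 follows, and with it Theorems 1 and 2. ∎
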